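# The Exact Tail Exponent of Linear Sketches for Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minton and Price showed that the error of Count-Sketch has Gaussian decay over a bounded range of deviations. The error is measured against $\|x_{\overline{[k]}}\|_2$, the norm of $x\in\mathbb R^n$ without its $k$ largest coordinates. We determine how fast the error of any linear sketch can decay beyond that range. Fix $m>k\ge1$ and put
$$p^*=\frac{m-k}{k+2\sqrt k}.$$
For each $0<p<p^*$ we construct a sketch with $m$ real measurements such that
$$\Pr\big[|\hat x_i-x_i|>\Lambda\|x_{\overline{[k]}}\|_2\big]\le C\Lambda^{-p}\quad\text{for all }\Lambda>0,$$
where $C$ depends on $m,k,p$ but not on $n$. Its decoder is not efficient. For each $p>p^*$ we prove that every linear sketch needs $C\ge n^{\Omega(1)}$.

In particular, the threshold for a dimension-free bound on the mean squared error is $3k+4\sqrt k$ measurements. A sketch designed for a single $\Lambda$ can reach any exponent below $(m-k)/k$, so for large $n$ no sketch is optimal at all deviations.

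## 1 Introduction

A *point query* asks for one coordinate of $x\in\mathbb R^n$, given a random linear sketch $Ax\in\mathbb R^m$. A few very large coordinates should not spoil the answer. One therefore compares the error with the norm of the *tail* $x_{\overline{[k]}}$, which is $x$ with its $k$ largest coordinates in magnitude set to zero.

The standard solution is Count-Sketch [CCF02]. For $R$ rows of $k\ge2$ counters and fully random hashing, Minton and Price [MP14, Theorem 4.1] proved that
$$\Pr\left[(\hat x_i-x_i)^2>\frac tR\cdot\frac{\|x_{\overline{[k]}}\|_2^2}{k}\right]<2e^{-\Omega(t)}\qquad(t\le R).\tag{1}$$
They also showed that this decay is optimal among linear sketches when $n$ is large. The bound does not involve $n$, and one sketch attains it for every $t$ in the range.

For Count-Sketch the decay stops there. Let $x$ have $k$ ones and no other nonzero entries, and let $x_i=0$. Each row reports $1$ with probability at least $1/(2e)$. The error is then $1$ with probability at least $(2e)^{-R}$, although the tail is zero. So no moment of the error is bounded in terms of the tail.

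Later work derandomized (1) [KPTW23], proved lower bounds at small failure probability [LNW18], and bounded the moments of Count-Sketch's error by norms of the whole vector [LPT21]. Closest to our question, Price and Woodruff [PW12] showed that $\ell_2/\ell_2$ recovery with a large approximation factor $\Lambda$ needs $\Omega(k\log(n/k)/\log\Lambda)$ measurements, and nearly matched this for each given $\Lambda$. Their channel capacity argument limits any dimension-free extension of (1) to polynomial decay, with exponent $O(m/k)$. It leaves open which exponents a single sketch can attain.

**Our result.** We find the critical exponent exactly. Throughout, $m>k\ge1$ are integers and
$$p^*=\frac{m-k}{k+2\sqrt k}.$$

**Theorem 4.1.** *Let $0<p<p^*$. There is a constant $C=C(m,k,p)$ such that, for every $n$, some linear sketch with $m$ real measurements satisfies*
$$\Pr\big[|\hat x_i-x_i|>\Lambda\|x_{\overline{[k]}}\|_2\big]\le C\Lambda^{-p}$$
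*for all $x\in\mathbb R^n$, $i\in[n]$ and $\Lambda>0$.*

**Theorem 5.1.** *Let $p>p^*$. There are $\gamma>0$ and $n_0$, depending only on $m,k,p$, with the following property. For $n\ge n_0$ and any linear sketch with $m$ measurements, there are a vector $x$ with at most $m+k$ nonzero entries, an index $i$ and a $\Lambda>0$ such that*
$$\Pr\big[|\hat x_i-x_i|>\Lambda\|x_{\overline{[k]}}\|_1\big]>n^\gamma\Lambda^{-p}.$$

The lower bound uses the larger $\ell_1$ norm. The critical exponent is therefore the same for $\ell_1$ and $\ell_2$ tails.

**Implications.** Integrating Theorem 4.1 at a slightly larger exponent gives
$$\mathbb E|\hat x_i-x_i|^p\le C\|x_{\overline{[k]}}\|_2^p\qquad\text{if }m>k+p(k+2\sqrt k),$$
with $C$ independent of $n$. If $k<m<k+p(k+2\sqrt k)$, then Theorem 5.1 and Markov's inequality force $C\ge n^{\Omega(1)}$. For mean squared error the threshold is $3k+4\sqrt k$. For example, discounting two coordinates takes exactly twelve measurements.

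The simultaneous optimality in (1) does not extend to large deviations. Proposition 6.1 shows that a sketch designed for one $\Lambda$ attains any exponent below $(m-k)/k$, which exceeds $p^*$. Hence, for fixed $m,k$ and large $n$, every sketch has a $\Lambda$ at which its worst-case failure probability is $n^{\Omega(1)}$ times the best possible. Devroye et al. [DLLO16] found a related gap between one confidence level and many in mean estimation.

**Limitations.** Our constants depend on $m$, $k$ and $p$, so Theorem 4.1 does not replace (1) at moderate deviations. The sketch uses fully random hashing, and we give no efficient decoder. We do not settle the endpoint $p=p^*$.

The measurements are real numbers, and this cannot be avoided. If the entries of $A$ come from a fixed finite set, two columns coincide for large $n$. Some $1$-sparse vector is then decoded incorrectly with positive probability.

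**Our techniques.** The following heuristic explains the formula. Suppose the directions of the columns of $A$ are drawn from a set of dimension $D$. The sketches of $k$-sparse vectors then form a set $\mathcal M$ of codimension $c=m-k-kD$. Consider two inputs.

- In the first, $x_i=1$ and the tail has norm $\epsilon$.
- In the second, $x_i=0$, another coordinate equals $1$, and the tail has norm just below $\epsilon^{D/p}$.

With probability $\epsilon^D$, the column of that other coordinate is within $\epsilon$ of column $i$. The second input has such a small tail that the decoder cannot afford to fail on this event. It must therefore answer near $0$ on such sketches when they lie within $\epsilon^{D/p}$ of $\mathcal M$.

The first input lands that close to $\mathcal M$ by accident with probability $\epsilon^{c(D/p-1)}$. This must be at most $\epsilon^p$, so $c(D-p)\ge p^2$. Subject to this constraint, the minimum of $m=k+kD+c$ is $k+p(k+2\sqrt k)$.

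To realize the optimal $D$, which need not be an integer, we arrange infinitely many Count-Sketch rows in a binary tree, as in dyadic sketches [CM05]. We weight the rows geometrically and apply a Gaussian projection. The projection is analyzed by a covering argument of the kind Hunt and Kaloshin [HK99] use to embed fractals.

The difficulty is that nearby columns can cancel, so no uniform covering bound holds. We show that the covering number grows by essentially the inverse probability of the hash collisions that permit the cancellation. When two inputs have the same sketch, these costs offset each other. The decoder then intersects confidence intervals, in the manner of Lepski [L90].

The lower bound cannot assume that the columns have a dimension. We instead track the mass of dyadic cubes around a random sketch, a pointwise form of the information dimension used in [WV10]. The conflict above becomes a recurrence between scales, which has no long increasing solution when $p>p^*$. This last step resembles the classical lower bound for linear search [BN70].

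## 2 Preliminaries

**Notation.** Constants in $\lesssim$ and $O(\cdot)$ depend only on $m,k,p$ and, for moment bounds, on the order of the moment. Logarithms are base $2$, and $\|\cdot\|$ is the Euclidean norm. We assume $n\ge k$, padding with zeros if necessary. Let $S(x)$ be the set of the $k$ largest coordinates of $x$, with ties broken by index, and let $\sigma(x)=\|x_{\overline{[k]}}\|$.

A *linear sketch* is a random matrix $A\in\mathbb R^{m\times n}$ together with estimators $\hat x_i:\mathbb R^m\to\mathbb R$. The estimators may depend on all the randomness of the sketch. They need only be universally measurable.

**Lemma 2.1.** *Fix $A$ and $i$. Suppose $r:\mathbb R^n\to[0,\infty]$ satisfies $|x_i-x_i'|\le r(x)+r(x')$ whenever $Ax=Ax'$. Then some estimator has $|\hat x_i(Ax)-x_i|\le r(x)$ for all $x$.*

*Proof.* Set $\hat x_i(y)=\inf\{x_i'+r(x'):Ax'=y\}$, or $0$ if this is not finite. Suppose $y=Ax$ and $r(x)<\infty$. Every term is at least $x_i-r(x)$, and one term equals $x_i+r(x)$. ∎

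Our functions $r$ will be Borel in $x$ and the randomness, so the infimum is universally measurable.

**Lemma 2.2.** *Let $G$ map an orthonormal basis of a space $W$ of dimension at most $k+1$ to independent $N(0,I_m)$ vectors. Let $s(W)$ be the minimum of $\|G\xi\|$ over unit vectors $\xi\in W$. Then $\Pr[s(W)\le\epsilon]\lesssim\epsilon^{m-k}$.*

*Proof.* A unit vector has a coefficient of magnitude at least $(k+1)^{-1/2}$. So if $s(W)\le\epsilon$, one of the Gaussian vectors is within $\epsilon\sqrt{k+1}$ of the span of the others. Each such distance is distributed as the norm of a standard Gaussian in at least $m-k$ dimensions. ∎

## 3 Projection Lemmas

In this section and the next, fix $0<p<p_1<P<p^*$ and set
$$q=\sqrt k,\qquad D=P(1+1/q),\qquad c=Pq,\qquad\lambda=2^{-1/D}.$$
Then
$$kD+c=P(k+2\sqrt k)<m-k.\tag{2}$$

A *node* is a finite binary string $\nu$, with depth $|\nu|$. A *path* is an infinite binary string $\pi$, and $\pi|\ell$ is its prefix of length $\ell$. In the Hilbert space with orthonormal basis $\{e_\nu\}$, define
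$$\phi(\pi)=\sum_{\ell\ge0}\lambda^\ell e_{\pi|\ell},\qquad\phi(\nu)=\sum_{\ell=0}^{|\nu|}\lambda^\ell e_{\nu|\ell}.$$
Let $\mathcal H$ consist of the finite linear combinations of these vectors.

Choose independent vectors $g_\nu\sim N(0,I_m)$ and put
$$G\xi=\sum_\nu\xi_\nu g_\nu,\qquad\Gamma_\nu=\sum_{\ell\ge0}\lambda^\ell\max_{|\tau|=\ell}\|g_{\nu\tau}\|.$$
The $\ell$th maximum has $L^b$ norm $O(\sqrt{\ell+1})$ for each fixed $b\ge1$. Thus all moments of $\Gamma_\nu$ are finite, and they do not depend on $\nu$. In particular, almost surely $G$ is defined on all of $\mathcal H$. Lemma 2.2 applies to each fixed subspace of $\mathcal H$ of dimension at most $k+1$.

Fix a reference path $h$. An *explanation* is an expression
$$\zeta=\sum_{a=1}^kb_a\phi(\pi_a)$$
with real coefficients and distinct paths, one of which may equal $h$. A non-root node is *shared* if it lies on at least two members of the set $\{\pi_1,\dots,\pi_k\}\cup\{h\}$. The explanation has *type* $(\kappa,w)$ if there are $\kappa$ shared nodes off $h$ and $w$ shared nodes on $h$.

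**Lemma 3.1.** *Fix $\xi\in\mathcal H$, a type $(\kappa,w)$, and $0<\eta\le r$. There is a family of*
$$O\big((1+\kappa+w)^{2k}\,2^\kappa\,(r/\eta)^{kD}\big)$$
*tuples of nodes $(\nu_1,\dots,\nu_k)$ with the following property. For every explanation of this type with $\|\zeta-\xi\|\le r$, some tuple has $\nu_a$ on $\pi_a$ and $|b_a|\lambda^{|\nu_a|}\le\eta$ for all $a$.*

*Proof.* We may assume that one such explanation $\zeta^0$ exists. Any other, $\zeta$, has $\|\zeta-\zeta^0\|\le2r$. We describe a suitable tuple for $\zeta$ in three steps and count the descriptions.

First, let $\alpha_a$ be the deepest shared node on $\pi_a$, or the root if there is none. Its depth is at most $\kappa+w$. Describe $\alpha_1,\dots,\alpha_k$ in order. For each, give its longest prefix that is also a prefix of $h$ or of an earlier $\alpha$, then the number of remaining bits, and then those bits. The first two items have at most $k(1+\kappa+w)^2$ possible values. Each remaining bit corresponds to a different shared node off $h$, so there are at most $\kappa$ such bits in total. This gives $O((1+\kappa+w)^{2k}2^\kappa)$ possibilities.

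Second, we find a node $\beta_a$ on $\pi_a$ with $|b_a|\lambda^{|\beta_a|}\le4r$. If the child of $\alpha_a$ on $\pi_a$ qualifies, take it. Otherwise let $\nu$ be the deepest node on $\pi_a$ with $|b_a|\lambda^{|\nu|}>4r$, and take its child on $\pi_a$. This $\nu$ is strictly below $\alpha_a$, so $\zeta_\nu=b_a\lambda^{|\nu|}$. Hence $4r<|\zeta_\nu|\le4r/\lambda$, and
$$2r<|\zeta^0_\nu|\le6r/\lambda.$$
Only $O(1)$ nodes satisfy these inequalities. Indeed, such a node lies on one of the $k$ paths of $\zeta^0$. Its entry is $\lambda^{|\nu|}$ times one of the $2^k$ subset sums of the coefficients of $\zeta^0$, and each sum allows $O(1)$ depths. So this step multiplies the count by $O(1)$.

Third, extend each $\beta_a$ along $\pi_a$ by $\lceil D\log(4r/\eta)\rceil$ bits to obtain $\nu_a$. This multiplies the count by $O((r/\eta)^{kD})$. ∎

**Lemma 3.2.** *Fix $\xi\in\mathcal H$, a type $(\kappa,w)$, and $\rho,\eta>0$. The probability that some explanation $\zeta$ of this type satisfies*
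$$\|\zeta-\xi\|\ge\rho\quad\text{and}\quad\|G(\zeta-\xi)\|\le\eta$$
*is $O\big((1+\kappa+w)^{2k}\,2^\kappa\,(\eta/\rho)^c\big)$.*

*Proof.* We may assume $\eta\le(1-\lambda)\rho/(2k)$, since otherwise the bound is trivial. Fix $r\in\{2\rho,4\rho,\dots\}$, and suppose such a $\zeta$ has $r/2\le\|\zeta-\xi\|\le r$. Take its tuple from Lemma 3.1 and put $\tilde\zeta=\sum_ab_a\phi(\nu_a)$. Then
$$\|\zeta-\tilde\zeta\|\le\frac{k\eta}{1-\lambda}\le\frac r4,\qquad\|G(\zeta-\tilde\zeta)\|\le\eta\sum_a\Gamma_{\nu_a}.$$
The vector $\tilde\zeta-\xi$ has norm at least $r/4$ and lies in $W=\operatorname{span}\{\xi,\phi(\nu_1),\dots,\phi(\nu_k)\}$. Therefore
$$\frac{1+\sum_a\Gamma_{\nu_a}}{s(W)}\ge\frac r{4\eta}.\tag{3}$$

For a fixed tuple, the numerator has bounded moments of every order. By Lemma 2.2, $1/s(W)$ has bounded moments of every order below $m-k$. By (2) and Hölder's inequality, the left side of (3) has a bounded moment of order $kD+c$. So (3) has probability $O((\eta/r)^{kD+c})$.

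The family of tuples does not depend on $G$. A union bound over it gives $O((1+\kappa+w)^{2k}2^\kappa(\eta/r)^c)$, and summing over $r$ finishes the proof. ∎

## 4 The Tree Sketch

Give each $j\in[n]$ a uniform path $h_j$ and a uniform sign $s_j$, all independent of each other and of $G$. The paths are almost surely distinct. Define
$$\Phi x=\sum_js_jx_j\phi(h_j),\qquad A=G\Phi.$$
The entries of $\Phi x$ at depth $\ell$ form a Count-Sketch row with $2^\ell$ counters, scaled by $\lambda^\ell$.

**Theorem 4.1 (restated).** *For $0<p<p^*$, this sketch has estimators satisfying $\Pr[|\hat x_i-x_i|>\Lambda\sigma(x)]\lesssim\Lambda^{-p}$ for all $x$, $i$ and $\Lambda>0$.*

Fix $i$ and use $h_i$ as the reference path. Given $x$, write $S=S(x)$ and $\xi=\Phi x$, and let $(\kappa,w)$ be the type of the explanation $\zeta=\Phi x_S$. For an integer $u\ge1$, call $x$ *$u$-typical* if the following three conditions hold.

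**(a)** We have $\|Ax_{\overline S}\|\le2^{-u}$ and, for every $\ell\ge0$,
$$\Big|\sum_{j\notin S:\ h_j|\ell=h_i|\ell}s_jx_j\Big|\le\frac14.$$

**(b)** We have $\kappa+w\le p_1u$.

**(c)** Whenever $v,d\ge0$ are integers and an explanation $\zeta'$ of type $(\kappa',w')$ satisfies $\|\zeta'-\xi\|\ge2^{-d}$ and $\|G(\zeta'-\xi)\|\le2^{-v}$, we have
$$\kappa+w+c(v-d)-\kappa'\le p_1u+(2k+5)\log(1+v+d+\kappa'+w').$$

Condition (c) makes the collisions of $x$ and any accidental fit to its sketch draw on the same probability budget.

**Lemma 4.2.** *Fix $\epsilon>0$ with $(1+\epsilon)p<p_1$. If $\sigma(x)\le2^{-(1+\epsilon)u}$, then $x$ is $u$-typical except with probability $O(u^{k+1}2^{-p_1u})$.*

*Proof.* Condition on the paths. By Khintchine's inequality in Hilbert space, every $L^b$ norm of $\|\Phi x_{\overline S}\|$ is $O(\sigma(x))$. The same then holds for $\|Ax_{\overline S}\|$. The sums in (a) run over nested sets, so Lévy's maximal inequality gives the same bound for their largest magnitude. Markov's inequality with $b$ large shows that (a) fails with probability $O(2^{-p_1u})$.

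For (c), condition on the paths and signs. Apply Lemma 3.2 to each quadruple $(v,d,\kappa',w')$ that violates the inequality. The failure probability is at most a constant times
$$2^{\kappa+w-p_1u}\sum_{v,d,\kappa',w'\ge0}(1+v+d+\kappa'+w')^{-5}\lesssim2^{\kappa+w-p_1u}.$$
Hence (b) or (c) fails with probability $O(\mathbb E\min\{1,2^{\kappa+w-p_1u}\})$.

To bound this expectation, reveal $h_i$ and then the paths of $S\setminus\{i\}$ one at a time. Let $\ell_j$ be the length of the longest common prefix of $h_j$ with an earlier path. Then $\kappa+w\le\sum_j\ell_j$. Given the earlier paths, $\Pr[\ell_j\ge\ell]\le k2^{-\ell}$. Summing over the values of the $\ell_j$ gives
$$\Pr[\kappa+w\ge b]\lesssim(1+b)^k2^{-b}.$$
The expectation is therefore $O(u^{k+1}2^{-p_1u})$. ∎

The next lemma is where the choice of $D$ and $c$ matters.

**Lemma 4.3.** *There is a constant $u_0$ such that the following holds. If $x$ is $u$-typical, $x'$ is $v$-typical, $u,v\ge u_0$ and $Ax=Ax'$, then $|x_i-x_i'|\le1$.*

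*Proof.* Use primes for the quantities belonging to $x'$. By symmetry assume $w'\ge w$, and suppose $|x_i-x_i'|>1$.

The node $\nu=h_i|(w'+1)$ lies on no path $h_j$ with $j\in(S\cup S')\setminus\{i\}$. If $i\notin S$, then (a) with $\ell$ large gives $|x_i|\le1/4$. Thus, whether or not $i\in S$,
$$|s_i\lambda^{-|\nu|}\zeta_\nu-x_i|\le\tfrac14,\qquad|s_i\lambda^{-|\nu|}\xi_\nu-x_i|\le\tfrac12.$$
The same holds for $x'$. So $\|\zeta'-\xi\|$ and $\|\zeta-\xi'\|$ are both at least $\lambda^{w'+1}/4\ge2^{-d}$, where $d=\lceil(w'+1)/D\rceil+2$.

Since $G\xi=G\xi'$, condition (a) also gives
$$\|G(\zeta'-\xi)\|\le2^{-v},\qquad\|G(\zeta-\xi')\|\le2^{-u}.$$
Put $z=w'/D$, so that $d=z+O(1)$. By (b), the numbers $\kappa,w,\kappa',w',d$ are all $O(u+v)$. Condition (b) for $x'$ and condition (c) for both vectors give
$$\kappa'+Dz\le Pv,\tag{4}$$
$$\kappa-\kappa'+c(v-z)\le p_1u+E,\tag{5}$$
$$\kappa'-\kappa+Dz+c(u-z)\le p_1v+E,\tag{6}$$
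where $0\le E\lesssim\log(u+v)$.

By (4), $v-z\ge z/q+\kappa'/P$. Since $q\ge1$, this gives $c(v-z)\ge Pz+\kappa'$. Then (5) gives $u-z\ge-E/P$. Hence $Y=u+v-2z$ is at least $z/q-E/P$, and
$$cY=PY+P(q-1)Y\ge PY+P(1-1/q)z-O(E)=P(u+v)-Dz-O(E).$$
Adding (5) and (6) gives $Dz+cY\le p_1(u+v)+2E$. Together these yield
$$(P-p_1)(u+v)\lesssim\log(u+v),$$
which is false if $u_0$ is large enough. ∎

*Proof of Theorem 4.1.* Call $x$ *typical* if it is $u$-typical for some $u\ge u_0$. We claim that
$$\Pr[x\text{ is not typical}]\lesssim\sigma(x)^p.\tag{7}$$
For small positive $\sigma(x)$, apply Lemma 4.2 with $u=\lfloor\log(1/\sigma(x))/(1+\epsilon)\rfloor$. For $\sigma(x)=0$, let $u\to\infty$. For $\sigma(x)$ above a constant, the claim is trivial.

Define
$$r(x)=\inf\{2^a:\ a\in\mathbb Z,\ \ x/2^b\text{ is typical for all integers }b\ge a\}.$$
If $Ax=Ax'$, Lemma 4.3 gives $|x_i-x_i'|\le\max\{r(x),r(x')\}$. Lemma 2.1 then provides an estimator with error at most $r(x)$.

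If $\sigma(x)=0$, then $r(x)=0$ almost surely by (7). Otherwise put $a=\lfloor\log(\Lambda\sigma(x))\rfloor$. By (7),
$$\Pr[r(x)>\Lambda\sigma(x)]\lesssim\sum_{b\ge a}\big(\sigma(x)/2^b\big)^p\lesssim\Lambda^{-p}.\qquad∎$$

## 5 Lower Bound on the Exponent

**Theorem 5.1 (restated).** *For $p>p^*$ there is $\gamma>0$ such that, for large $n$ and $K=n^\gamma$, no sketch with $m$ measurements satisfies*
$$\Pr\big[|\hat x_i-x_i|>\Lambda\|x_{\overline{[k]}}\|_1\big]\le K\Lambda^{-p}\tag{8}$$
*for all $(m+k)$-sparse $x$, all $i$ and all $\Lambda>0$.*

Suppose a sketch satisfies (8), and let $A_j$ denote its columns. Independently of the sketch and of each other, draw uniform indices $j_1,\dots,j_{k+m}\in[n]$ and uniform coefficients $b_1,\dots,b_k\in[1,2]$. The *signal* is
$$z=\sum_{a=1}^kb_ae_{j_a},$$
which we identify with its list of pairs $(j_a,b_a)$. The *frame* consists of the sketch and the last $m$ indices. It is independent of the signal.

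Let $N$ be the matrix with columns $A_{j_{k+1}},\dots,A_{j_{k+m}}$. Whenever $A_j\in N[-1,1]^m$, let $\tilde A_j$ be the shortest vector in $[-1,1]^m$ with $N\tilde A_j=A_j$. Call the signal *good* if $j_1,\dots,j_k$ are distinct and each $\tilde A_{j_a}$ exists.

Among any $k+m$ vectors in $\mathbb R^m$, some $m$ generate all of them with coefficients in $[-1,1]$. To see this, choose among them a basis of their span of maximum volume, apply Cramer's rule, and pad the basis to size $m$. By exchangeability, for large $n$,
$$\Pr[z\text{ is good}]\ge\binom{m+k}{k}^{-1}-\frac{k^2}{n}\gtrsim1.\tag{9}$$

For a good signal put $\tilde z=\sum_ab_a\tilde A_{j_a}\in[-2k,2k]^m$. For each integer $u\ge0$, let $Q_u$ be the half-open dyadic cube of side $2^{-u}$ containing $\tilde z$, and let $y_u$ be a uniform point of $Q_u$. Write $\psi_i(y)=\hat x_i(Ny)$.

**Lemma 5.2.** *For every fixed signal $z$, index $i$, integer $u\ge0$ and $\tau>0$,*
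$$\Pr\big[z\text{ is good and }|\psi_i(y_u)-z_i|>\tau\big]\lesssim K(2^u\tau)^{-p}.$$

*Proof.* We may assume $\tau\ge2m2^{-u}$. Draw $\omega$ uniformly from $[-1,1]^m$ and put
$$x=z+2^{-u}\sum_{a=1}^m\omega_ae_{j_{k+a}}.$$
This vector is $(m+k)$-sparse and independent of the sketch. Both $\|x_{\overline{[k]}}\|_1$ and $|x_i-z_i|$ are at most $m2^{-u}$. By (8), $\Pr[|\hat x_i(Ax)-z_i|>\tau]\lesssim K(2^u\tau)^{-p}$.

If $z$ is good, then $Ax=N(\tilde z+2^{-u}\omega)$. Given the frame, $\tilde z+2^{-u}\omega$ is uniform on a cube of side $2^{1-u}$ that contains $Q_u$. Replacing it by $y_u$ therefore increases any probability by a factor of at most $2^m$. ∎

For a good signal, define
$$f(u)=-\log\Pr_{z'}\big[z'\text{ is good and }\tilde z'\in Q_u\big],$$
where $z'$ is a fresh signal and the frame and $Q_u$ are held fixed. Only $O(2^{mu})$ cubes of side $2^{-u}$ meet $[-2k,2k]^m$. So for $L\ge1$,
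$$\Pr[z\text{ is good and }f(u)>mu+L]\lesssim2^{-L}.\tag{10}$$

The next lemma makes the conflict from the introduction precise.

**Lemma 5.3.** *Let $0\le u\le v$ be integers with $2^{pv}\le n$, and let $L\ge1$. The probability that $z$ is good and both*
$$m(v-u)-f(v)+f(u)\le pu-L,\tag{I}$$
$$f(u)\le k(u+pv)-3kL\tag{II}$$
*hold is $O(K2^{-\min\{1,p\}L})$.*

*Proof.* Every probability below is taken jointly with the event that $z$ is good. Given the frame and $z$, independently draw $y_u$, $y_v$, and a signal $z'$ conditioned to be good with $\tilde z'\in Q_u$. Then (frame, $z'$, $y_u$) has the same law as (frame, $z$, $y_u$).

Define the list $\mathcal L(y)=\{i:\psi_i(y)\ge1/2\}$, and consider three events:

- $\mathcal E_1$: $|\mathcal L(y_v)|\le n2^{L-pv}$.
- $\mathcal E_2$: $|\psi_{j_a'}(y_u)-b_a'|\le2^{L-u}$ for all $a\le k$.
- $\mathcal E_3$: $j_a'\in\mathcal L(y_v)$ for all $a\le k$.

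Lemma 5.2 with $\tau=1/3$ bounds the expected size of $\mathcal L(y_v)$ by $k+O(nK2^{-pv})\lesssim nK2^{-pv}$. So $\mathcal E_1$ fails with probability $O(K2^{-L})$. The same lemma, applied to $z'$, shows that $\mathcal E_2$ fails with probability $O(K2^{-pL})$.

For $\mathcal E_3$, condition on the frame and $Q_u$. Then $z'$ is independent of $y_u$ and $y_v$. The point $y_v$ determines $Q_v$, and its density relative to the uniform distribution on $Q_u$ is
$$2^{m(v-u)-f(v)+f(u)}.$$
Where (I) holds, this is at most $2^{pu-L}$. Removing the conditioning and using Lemma 5.2 once more,
$$\Pr[\text{(I) holds and }\mathcal E_3\text{ fails}]\le2^{pu-L}\Pr\big[j_a'\notin\mathcal L(y_u)\text{ for some }a\big]\lesssim K2^{-L}.$$

Finally, fix the frame, $z$, $y_u$ and $y_v$ so that (II) and $\mathcal E_1$ hold. An unconditioned signal satisfies $\mathcal E_2$ and $\mathcal E_3$ with probability at most $(2^{L-pv}\cdot2^{1+L-u})^k$. The conditioning in the definition of $z'$ multiplies this by at most $2^{f(u)}$. By (II), the result is $O(2^{-kL})$.

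Adding the four bounds proves the lemma. ∎

*Proof of Theorem 5.1.* Put $U=\lfloor(\log n)/p\rfloor$ and $L=C_0\log(KU)$, with $C_0$ a large constant. By (9), (10), Lemma 5.3 and a union bound, some outcome gives a function $f$ such that, for all integers $0\le u\le v\le U$:

- $f(u)\le mu+L$;
- (I) and (II) do not both hold.

We show that no such function exists when $\gamma$ is small and $n$ is large.

Since $p>p^*$, we have $(m-k)/p=k+2\sqrt k-\theta$ for some $\theta>0$. Define the constants
$$M=\frac{m+3k}{kp}+1,\qquad\eta=\frac12\min_{0\le\rho\le M}\frac{(\sqrt k\,\rho-1)^2+\theta\rho}{k(1+\rho)}>0,\qquad J=\lceil M/\eta\rceil,$$
and let $T=\lfloor U/M^{J+1}\rfloor$. Then $L/T=O(\gamma)+o(1)$ as $n\to\infty$, so we may make this ratio as small as we wish. In particular, assume $L\le\min\{1,p\}T$.

Start from $u_0=T$. For $0\le j\le J$, let $u_{j+1}$ be the least integer $v$ satisfying (II) with $u=u_j$:
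$$u_{j+1}=\left\lceil\frac{f(u_j)-ku_j+3kL}{kp}\right\rceil.$$
At $u=v=u_j$, condition (I) holds, so (II) fails. Hence $u_{j+1}>u_j$. The bound $f(u_j)\le mu_j+L$ gives $u_{j+1}\le Mu_j$. By induction, $u_0,\dots,u_{J+1}$ all lie in $[T,U]$. Moreover,
$$f(u_j)=ku_j+kp\,u_{j+1}+O(L).$$

The pair $(u_j,u_{j+1})$ satisfies (II), so it violates (I). For $j<J$, substituting the last display gives
$$(m-k)(u_{j+1}-u_j)-kp(u_{j+2}-u_{j+1})\ge pu_j-O(L).$$
Put $\rho_j=u_{j+1}/u_j-1\in(0,M)$. Dividing by $pu_j$ gives
$$(k+2\sqrt k-\theta)\rho_j-k(1+\rho_j)\rho_{j+1}\ge1-O(L/T),$$
which rearranges to
$$k(1+\rho_j)(\rho_j-\rho_{j+1})\ge(\sqrt k\,\rho_j-1)^2+\theta\rho_j-O(L/T).$$
For $L/T$ small enough, this implies $\rho_{j+1}\le\rho_j-\eta$. Then $\rho_J<M-J\eta\le0$, a contradiction. ∎

## 6 Sketches for a Single Deviation

The term $2\sqrt k$ disappears if the sketch may depend on $\Lambda$. One Count-Sketch row followed by a Gaussian projection is enough.

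**Proposition 6.1.** *Let $0<p<(m-k)/k$. For every $n$ and every $\Lambda\ge2$, there is a sketch with $m$ measurements, depending on $\Lambda$, such that $\Pr[|\hat x_i-x_i|>\Lambda\sigma(x)]\lesssim\Lambda^{-p}$ for all $x$ and $i$.*

*Proof.* Put $B=k\lceil\Lambda^p\rceil$ and $\epsilon=1-kp/(m-k)>0$. Let $\Phi$ be a fully random Count-Sketch row with $B$ counters and hash function $h$. Let $G$ be an independent $m\times B$ standard Gaussian matrix, and set $A=G\Phi$.

Fix $i$, and write $S=S(x)$ and $\zeta=\Phi x_S$. Set $r(x)=\Lambda\sigma(x)$ if the following conditions hold, and $r(x)=\infty$ otherwise.

1. No $j\in S\setminus\{i\}$ has $h(j)=h(i)$.
2. We have $\|Ax_{\overline S}\|\le\Lambda^\epsilon\sigma(x)$.
3. For every set $I$ of $k$ counters containing $h(i)$, we have $s(\operatorname{span}\{\zeta,e_b:b\in I\})\ge2\Lambda^{\epsilon-1}$.

The first condition fails with probability at most $k/B\le\Lambda^{-p}$. The second fails with probability $O(\Lambda^{-p})$, by the moment argument in Lemma 4.2. By Lemma 2.2, the third fails with probability $O(B^{k-1}\Lambda^{-kp})=O(\Lambda^{-p})$.

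It remains to check the hypothesis of Lemma 2.1. Suppose $Ax=Ax'$ and both $r(x)$ and $r(x')$ are finite. Put $\Sigma=\sigma(x)+\sigma(x')$. If $i\notin S\cup S'$, then $|x_i-x_i'|\le\Sigma$.

Otherwise assume by symmetry that $i\in S'$. Then $\zeta-\zeta'$ lies in one of the subspaces in condition 3 for $x$, and $\|G(\zeta-\zeta')\|\le\Lambda^\epsilon\Sigma$. Hence $\|\zeta-\zeta'\|\le\Lambda\Sigma/2$. Reading counter $h(i)$ and using condition 1,
$$|x_i-x_i'|\le\|\zeta-\zeta'\|+\sigma(x)\le\Lambda\Sigma=r(x)+r(x').\qquad∎$$

Now take $p^*<p<(m-k)/k$ and $n$ large. By Theorem 5.1, every sketch has a $\Lambda$ at which its worst-case failure probability exceeds $n^\gamma\Lambda^{-p}$. Necessarily $\Lambda>n^{\gamma/p}\ge2$. Proposition 6.1 achieves $O(\Lambda^{-p})$ at that same $\Lambda$, which proves the separation stated in the introduction.
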